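# The Price of Volatility Feedback: Shortest Robust Confidence Intervals for a Regression Slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Kulperger and Yu proposed a confidence interval for a regression slope under semi-$G$-normal noise, that is, conditionally normal noise whose volatility lies between known bounds. If the volatility may react to past noise, their interval is longer than the classical one by a constant factor. We study how much of this loss is unavoidable, measuring it by the number of extra observations that the best, possibly randomized, interval needs under worst-case expected length. For bounded standardized designs that do not degenerate at their end, we prove lower and upper bounds in terms of the sample variances of the *last* regressors. With an unknown intercept, the loss has exact order $n^{2/5}$ for a linear trend and $n^{1/2}$ for two equal groups observed one after the other. For a continuous trend approaching a final value different from its mean with contact order $\kappa>1/2$, it has exact order $n^{2\kappa/(4\kappa+1)}$. Thus the constant factor can be removed, but in these designs every method loses polynomially many observations.

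**Contents.** 1 Introduction · 2 Basic settings · 3 Our main results · 4 The roles of the design, its order and the intercept · 5 Conclusions and extensions · 6 Proofs

## 1 Introduction

A data analyst may know the range of a noise variance without knowing how the variance moves within that range. The $G$-expectation framework (Peng, 2019) describes this situation by a family of classical models. Enlarging the family gives more protection and longer confidence intervals. The objective of this paper is to find the cost of one enlargement: allowing the volatility to depend on past observations.

### 1.1 Introduction to robust intervals under variance uncertainty

Li, Kulperger and Yu (2021, Section 3.7) represent vectors of semi-$G$-normal variables by state-space volatility models. Semi-sequential independence corresponds to a family $\mathcal S$ without feedback. Sequential independence corresponds to a family $\mathcal L$ with feedback. In their Section 5.4 they build an interval for a regression slope from the worst-case tail of the least squares estimator. They then ask which family an analyst should use.

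The choice matters for least squares. Peng and Zhou (2020) showed that feedback inflates the size of the usual test for a mean, even asymptotically. Related procedures under $G$-normal uncertainty are studied by Yang and Yao (2021) and by Li, Yang and Yao (2025).

Other statistics can behave better. Luedtke and van der Laan (2016) and Hadad et al. (2021) recover asymptotic normality in adaptive problems by using predictable weights. Martinez-Taboada and Ramdas (2026) and Ramdas and Martinez-Taboada (2026) construct finite-sample valid confidence sets for a mean whose width is Gaussian to first order. Our concern is the second-order term in the presence of a nuisance intercept. We know of no earlier polynomial lower bound on the loss that applies to all confidence sets in this model.

### 1.2 Potential misunderstandings on the cost of feedback

Three impressions are natural here.

- **A1** (The critical value) The worst case of a normalized sum is $G$-normal, so a constant-factor loss may seem necessary.
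- **A2** (The remainder) Once that factor is removed, one may expect a bounded loss in sample size, as for Student's interval.
- **A3** (The design) Without feedback, the optimal length ignores the order of the regressors. For centred regressors it also ignores whether the intercept is known. One may expect the same with feedback.

They lead to three questions.

- **Q1** Can the robust least squares interval be shortened by a constant factor?
- **Q2** How many observations does the best interval lose?
- **Q3** Does the loss depend on the order of the design or on the intercept?

### 1.3 Our main tools and results in this paper

Let $v_k$ be the sample variance of the last $k$ standardized regressors. Our main tool is the quantity

$$\gamma_k=\min\{\sqrt k,\;1/v_k\}.$$

For regular designs (Definition 2.2), Theorem 3.2 shows that every confidence set loses at least a constant times $\max_k\gamma_k$ observations. Theorem 3.4 gives a randomized interval that loses at most a constant times $\sum_j\gamma_{2^j}+n^{1/3+\eta}$, for any small $\eta>0$. The two bounds have the same order for the designs in the abstract.

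The lower bound comes from a feedback rule that the residuals cannot usefully expose. The upper bound comes from adjusting the weights without making them sensitive to the intercept. The quantity $v_k$ governs both.

Section 2 gives the setting and Section 3 the main results. Section 4 answers Q1–Q3, and Section 5 describes what remains open. The longer proofs are in Section 6.

## 2 Basic settings

### 2.1 The model and three families of volatility

For $n\ge3$, we observe

$$Y_i=\beta_0+\beta_1x_i+\xi_i,\qquad \xi_i=\sigma_i\epsilon_i,\qquad i=1,\dots,n.$$

Both coefficients are unknown. The design is fixed and standardized so that $\sum x_i=0$ and $\sum x_i^2=n$. The $\epsilon_i$ are i.i.d. $N(0,1)$, and $\sigma_i\in[\underline\sigma,\overline\sigma]$ for known constants $0\le\underline\sigma<\overline\sigma$. We consider three families.

- $\mathcal S$: the vector $(\sigma_i)$ is independent of $(\epsilon_i)$.
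- $\mathcal L$: each $\sigma_i$ is a Borel function of $\xi_1,\dots,\xi_{i-1}$.
- $\mathcal L^*$: for some filtration $(\mathcal F_i)$, each $\sigma_i$ is $\mathcal F_{i-1}$-measurable, while $\epsilon_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$.

These are the families of Li, Kulperger and Yu, with the last written in predictable form. We have $\mathcal S\cup\mathcal L\subset\mathcal L^*$. No result on sublinear expectations is needed below.

Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\phi_t$ for the $N(0,t)$ density. Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$. The Euclidean norm is $|\cdot|$ and the $L^p$ norm is $\|\cdot\|_p$.

### 2.2 Deficiency and regular designs

Confidence sets are jointly measurable and may use independent randomization. Their length is their Lebesgue measure.

**Definition 2.1** (Deficiency). For a family $\mathcal A$, let

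$$\ell_n(\mathcal A)=\inf_{\mathcal C}\ \sup_{\beta_0,\beta_1,\ \sigma\in\mathcal A}E[\operatorname{length}(\mathcal C)].$$

The infimum is over sets that cover $\beta_1$ with probability at least $1-\alpha$ for all $\beta_0,\beta_1$ and all $\sigma\in\mathcal A$. The *deficiency caused by feedback* is

$$\operatorname{def}_n=n\left(\frac{\ell_n(\mathcal L)^2}{\ell_n(\mathcal S)^2}-1\right).$$

Lengths scale as $n^{-1/2}$, so this expresses the loss as a number of observations, in the spirit of Hodges and Lehmann (1970).

**Definition 2.2** (Regular design). For $A\ge1$, the design is *$A$-regular* if

$$\max_i|x_i|\le A\qquad\text{and}\qquad \frac1k\sum_{i>n-k}x_i^2\ge A^{-2}\quad(1\le k\le n).$$

With the convention $1/0=\infty$, define

$$\bar x_k=\frac1k\sum_{i>n-k}x_i,\qquad v_k=\frac1k\sum_{i>n-k}(x_i-\bar x_k)^2,\qquad \gamma_k=\min\{\sqrt k,1/v_k\},$$

$$\underline\Gamma_n=\max_{k\le n}\gamma_k,\qquad \overline\Gamma_n=\sum_{j\ge0:\,2^j\le n}\gamma_{2^j}.$$

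Note that $\overline\Gamma_n\le4\sqrt n$ and $\overline\Gamma_n\le(1+\log_2n)\underline\Gamma_n$.

In constructions and proofs we rescale so that $\overline\sigma=1$ and write

$$Y=\mu\mathbf e+\theta a+\xi,\qquad \mathbf e=n^{-1/2}(1,\dots,1),\qquad a=n^{-1/2}x,\qquad \theta=\sqrt n\,\beta_1.$$

The vectors $\mathbf e$ and $a$ are orthonormal. The least squares errors and the residual vector are

$$Z=\langle a,\xi\rangle,\qquad Z_0=\langle\mathbf e,\xi\rangle,\qquad r=\xi-Za-Z_0\mathbf e.$$

## 3 Our main results: bounds on the deficiency

### 3.1 Preparation: the benchmark without feedback

The following is the classical optimality of the normal interval.

**Proposition 3.1.** *For every design, $\ell_n(\mathcal S)=2z\overline\sigma/\sqrt n$.*

### 3.2 A lower bound for all confidence sets

**Theorem 3.2.** *There is $c>0$, depending only on $A$, $\alpha$ and $\underline\sigma/\overline\sigma$, such that every $A$-regular design satisfies*

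$$\operatorname{def}_n\ge c\,\underline\Gamma_n.$$

**Remark 3.2.1** (How the feedback hides). Suppose the last $k$ regressors are equal. Then

$$Z-\bar x_kZ_0=n^{-1/2}\sum_i(x_i-\bar x_k)\xi_i$$

is determined before the last $k$ observations arrive. Under constant volatility it is also independent of all residuals. When its absolute value is large, we sometimes lower the remaining variance by about $k^{-1/2}$. This reduces the coverage of the classical interval by about $\sqrt k/n$.

The rule is even, so the residuals give almost no indication of which way to move the interval. They might still suggest changing its shape. We prevent this by occasionally making a larger variance reduction that is unrelated to the data. If the last regressors are only nearly equal, some information escapes, and $v_k$ controls how much.

**Remark 3.2.2** (One switch suffices). The proof uses coverage only for rules that change the volatility once, at a fixed time. It uses expected length only for three deterministic volatility sequences. An analyst who guards against feedback therefore pays the stated price on some model that has none.

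### 3.3 An interval based on adjusted weights

We compare the variance planned for each block with the variance observed. We then correct the difference by changing future weights or by adding independent noise.

Fix $\eta\in(0,1/6]$ and a number $d$ with

$$\overline\Gamma_n+n^{1/3+\eta}\le d\le5\sqrt n.\tag{3.1}$$

For a large constant $K=K(A)>1$, put $m=(Kd)^2$ and $\tau=Kd/n$.

Let $k_1>\dots>k_J$ be the powers of two in $[n^{1/4},n/2]$, and set $k_0=n$ and $k_{J+1}=0$. Put $n_j=n-k_j$. The $j$th block is $I_j=\{n_{j-1}+1,\dots,n_j\}$. For $1\le j\le J$, let

$$V_j=\frac{k_jv_{k_j}}n,\qquad b_j=\frac{\sqrt{k_j}}n\Big(\frac{k_j}m\Big)^{1/4}\mathbf 1_{\{k_j\ge m\}}.$$

If $k_j\ge m$, then $\sqrt{k_j}>d\ge\gamma_{k_j}$. Hence

$$1/v_{k_j}=\gamma_{k_j}\le d,\qquad b_j/V_j\le K^{-1}(m/k_j)^{1/4}\qquad(k_j\ge m).\tag{3.2}$$

**Definition 3.3** (The adjusted estimator). Start with weights $c_i=a_i$. After block $j$, let $\hat\xi_i$ be the residuals from the regression of $Y$ on $(1,x)$ within that block, and put

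$$\hat D_j=\sum_{i\in I_j}c_i^2(1-\hat\xi_i^2).$$

The remaining weights, those with $i>n_j$, will always be an affine function of $a_i$. We keep track of its slope $\lambda$, initially $1$. For $j\le J$, let $t_j$ be $\hat D_j$ clipped to $[-b_j,b_j]$, and take three steps.

1. **Tilt.** If $k_j\ge m$, put $\lambda'=(\lambda^2+t_j/V_j)^{1/2}$. Add $(\lambda'-\lambda)(x_i-\bar x_{k_j})/\sqrt n$ to each remaining weight, and replace $\lambda$ by $\lambda'$.
2. **Shrink.** Put $s_j=\min\{(t_j-\hat D_j)^+,\,k_j^{3/4}/n\}$. Multiply $\lambda$ and the remaining weights by $(1-s_j/\sum_{i>n_j}c_i^2)^{1/2}$.
3. **Complete.** Record $g_j=(\hat D_j-t_j)^+$.

Finally, put $g_{J+1}=(\tau+\hat D_{J+1})^+$. With the final weights and auxiliary i.i.d. $N(0,1)$ variables $N_j$, set

$$B=\sum_ic_ia_i,\qquad \tilde\theta=\frac1B\Big(\sum_ic_i(Y_i-\bar Y)+\sum_{j=1}^{J+1}\sqrt{g_j}\,N_j\Big).$$

Lemma 6.4 shows that these steps are well defined for large $n$.

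**Theorem 3.4.** *There are constants $C,C',n_*$, depending only on $A,\alpha,\eta$, such that the following hold for every $A$-regular design with $n\ge n_*$.*

1. *For every $\sigma\in\mathcal L^*$, the interval $\tilde\theta\pm(z+C\tau)/B$ covers $\theta$ with probability at least $1-\alpha$ and has expected length at most $2z+C'\tau$. Moreover,*
$$\operatorname{def}_n\le C'\big(\overline\Gamma_n+n^{1/3+\eta}\big).$$
2. *If $d=5\sqrt n$, the fixed-width interval $\tilde\theta\pm(z+C\tau)$ also has coverage at least $1-\alpha$ over $\mathcal L^*$.*

**Remark 3.4.1** (Why $\gamma_k$ appears again). With $k$ observations left, the random error in the variance budget is about $\sqrt k/n$. Shrinking or adding noise costs that much length. Tilting preserves $\sum c_i$, so it does not involve the intercept, and it has no mean cost to first order. Its second-order cost is $(\sqrt k/n)^2/(kv_k/n)=1/(nv_k)$. The cheaper option costs $\gamma_k/n$.

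**Remark 3.4.2** (Earlier ideas). Spending a variance budget through predictable weights is the stick-breaking idea of Hadad et al. (2021). Completing a martingale's variance by independent noise is classical, as is the self-bounding Lindeberg argument in Lemma 6.6; see Bolthausen (1982). The conditional normal probability used there also underlies the two 2026 papers cited above. Our lower bound starts from Hunt–Stein averaging (Lehmann and Romano, 2005) and the Neyman–Pearson treatment of length due to Pratt (1961).

## 4 The roles of the design, its order and the intercept

### 4.1 How much can the least squares interval be shortened?

The robust interval of Li, Kulperger and Yu is centred at the least squares estimator and has a fixed width. The next observation is a regression version of the size inflation found by Peng and Zhou (2020).

**Proposition 4.1.** *For $A$-regular designs with $n\ge3A^2$, any such interval valid over $\mathcal L$ has half-width at least $(z+c)\overline\sigma/\sqrt n$, where $c=c(\alpha,\underline\sigma/\overline\sigma)>0$.*

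*Proof.* Choose $i_0$ with $\sum_{i>i_0}a_i^2\in[1/3,2/3]$, and let $X=\sum_{i\le i_0}a_i\xi_i$. Use volatility $1$, except that after time $i_0$ we use $\underline\sigma$ if $|X|\ge z+1$. For $|y|\le z$ and $|x|\ge z+1$, the function $\phi_t(y-x)$ is strictly increasing in $t\in(0,1)$. Hence $P(|Z|\le z)\le1-\alpha-c'$ for some $c'>0$. The density of $Z$ is at most twice the maximum density of $X$. Restoring coverage therefore requires a fixed increase in width. ∎

Theorem 3.4(2) gives half-width $(z+O(n^{-1/2}))\overline\sigma/\sqrt n$. The answer to Q1 is yes, even among fixed-width intervals.

### 4.2 How many observations does the best interval lose?

**Corollary 4.2** (Two groups in sequence). *Let $n$ be even, with $x_i=-1$ for $i\le n/2$ and $x_i=1$ afterwards. Then $\operatorname{def}_n\asymp\sqrt n$. For fixed $A$, no sequence of $A$-regular designs has a larger order.*

*Proof.* The design is $1$-regular and $v_{n/2}=0$. For the upper bound, use $\overline\Gamma_n\le4\sqrt n$. ∎

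**Corollary 4.3** (Trends). *Let $f$ be continuous on $[0,1]$, with $f(1)\ne\int_0^1f$ and*

$$f(1)-f(1-t)\sim f_*t^\kappa\quad(t\downarrow0),\qquad f_*\ne0,\quad\kappa>1/2.$$

*If $(x_i)$ is the standardization of $(f(i/n))$, then*

$$\operatorname{def}_n\asymp n^{2\kappa/(4\kappa+1)}.$$

*In particular, a linear trend has $\operatorname{def}_n\asymp n^{2/5}$.*

*Proof.* For large $n$, the $x_i$ are bounded, and they are bounded away from zero on a final fixed fraction of the sample. The designs are therefore $A$-regular for a fixed $A$.

Since $|f(1)-f(1-t)|\le Ct^\kappa$, we have $v_k\le C(k/n)^{2\kappa}$. For small $t_0$ and $8\le k\le t_0n$, compare the indices with $n-i\le k/4$ to those with $k/2\le n-i<k$. Their regressors differ by at least $c(k/n)^\kappa$, so $v_k\ge c(k/n)^{2\kappa}$. This extends to $k>t_0n$ because $kv_k$ is nondecreasing.

Thus $\gamma_k\asymp\min\{\sqrt k,(n/k)^{2\kappa}\}$. Both its maximum and its dyadic sum have order $n^{2\kappa/(4\kappa+1)}$. The exponent exceeds $1/3$, so Theorems 3.2 and 3.4 match for small $\eta$. ∎

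These corollaries answer Q2 for their designs.

### 4.3 What changes with the order or with a known intercept?

**Corollary 4.4.** *For every $\eta>0$, we have $\operatorname{def}_n=O(n^{1/3+\eta})$ in each of the following cases:*

1. *$n$ is even and $x_i=(-1)^i$;*
2. *the designs are $A$-regular for a fixed $A$, and $\beta_0$ is known.*

*Proof.* In the first case $v_k=1$ for even $k$, so $\overline\Gamma_n=O(\log n)$.

In the second case, replace $\bar Y$ by $\beta_0$ in Definition 3.3. Also replace $\bar x_k$ by $0$, both there and in the definition of $v_k$. The remaining weights are then $\lambda a_i$. Since now $v_k\ge A^{-2}$, we have $\overline\Gamma_n=O(\log n)$. The proof in Section 6.3 applies, except that the term $\langle c,\mathbf e\rangle Z_0$ in (6.12) is absent and need not be bounded. The benchmark is still $2z\overline\sigma/\sqrt n$, by the argument in Section 6.1 with $(Z_0,r)$ in place of $r$ and no averaging over $\mu$. ∎

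This answers Q3. The alternating design is a rearrangement of the design in Corollary 4.2, yet its deficiency is smaller by a power of $n$. Knowing the intercept has the same effect in Corollaries 4.2 and 4.3, although the intercept is orthogonal to the regressor.

## 5 Conclusions and extensions

The table gives the number of observations lost to feedback, relative to the classical interval.

| Design | Robust least squares | Best confidence set |
|---|---|---|
| Two equal groups in sequence | at least $cn$ | $\asymp n^{1/2}$ |
| Trend as in Corollary 4.3 | at least $cn$ | $\asymp n^{2\kappa/(4\kappa+1)}$ |
| Linear trend | at least $cn$ | $\asymp n^{2/5}$ |
| Two alternating groups | at least $cn$ | $O(n^{1/3+\eta})$ |
| Regular design, known intercept | at least $cn$ | $O(n^{1/3+\eta})$ |

For regular designs, an analyst who cannot decide between $\mathcal S$ and $\mathcal L$ can therefore use $\mathcal L$ at no first-order cost.

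Several questions remain. For a general regular design with $\underline\Gamma_n\ge n^{1/3+\eta}$, our bounds may differ by a logarithmic factor. Below that level they need not match, and we do not claim that the last two rows are sharp. We have not identified leading constants, and the constants in Theorem 3.4 are not tuned for practical sample sizes.

## 6 Proofs

Constants $c,C>0$ may change from line to line. They depend only on the parameters allowed in the result being proved and on the order of any moment being bounded.

### 6.1 Proofs in Section 3.1

Let $P_0$ be the standard normal law of $\xi$, with expectation $E_0$. Under $P_0$, the variables $Z$, $Z_0$ and $r$ are independent.

**Lemma 6.1** (Reduction by invariance). *Let $P$ and $P'$ be absolutely continuous laws of $\xi$. Suppose that, for all $(\mu,\theta)$, a confidence set for $\theta$ has coverage at least $1-\alpha$ under $P$ and expected length at most $\ell$ under $P'$. Then there is a Borel function $\chi(y,r)\in[0,1]$ with*

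$$E_P\,\chi(Z,r)\ge1-\alpha,\qquad E_{P'}\int\chi(y,r)\,dy\le\ell.$$

*Proof.* Let $p(Y,t)$ be the conditional probability, given $Y$, that the set contains $t$. Define

$$\chi_M(\xi)=\frac1{4M^2}\int_{[-M,M]^2}p(\mu\mathbf e+\theta a+\xi,\theta)\,d\mu\,d\theta.$$

Then $E_P\chi_M\ge1-\alpha$. Translating the square gives $|\chi_M(\xi+t\mathbf e)-\chi_M(\xi)|\le|t|/M$ and, for each $t_0>0$,

$$\int_{-t_0}^{t_0}E_{P'}\chi_M(\xi+ta)\,dt\le\ell+t_0^2/M.$$

Take a weak-$*$ limit in $L^\infty(\mathbb R^n)$ along a sequence $M\to\infty$. By absolute continuity, both expectation inequalities pass to the limit. The limit is invariant under each translation along $\mathbf e$, so it agrees almost everywhere with a function of $(Z,r)$. Finally let $t_0\to\infty$. ∎

*Proof of Proposition 3.1.* Under $\mathcal S$, given the volatilities, $Z$ is centred normal with variance at most $1$. So the classical interval is valid. Conversely, Lemma 6.1 with $P=P'=P_0$ gives

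$$1-\alpha-\phi(z)\ell\le\int(\phi(y)-\phi(z))^+dy=1-\alpha-2z\phi(z).$$

Hence $\ell\ge2z$. ∎

### 6.2 Proofs in Section 3.2

If $v_k>1/(2A^2)$, then $\gamma_k\le2A^2\gamma_1$, while $v_1=0$. It therefore suffices to prove $\operatorname{def}_n\ge c\gamma_k$ when $v_k\le1/(2A^2)$. Fix such a $k$, and let $I$ be the set of the last $k$ indices. Put

$$s=\sum_{i\in I}a_i^2,\qquad \tilde a_i=\frac{x_i-\bar x_k}{\sqrt n}\mathbf 1_{\{i\in I\}},\qquad V=|\tilde a|^2=\frac{kv_k}n.$$

Regularity gives $s\asymp k/n$, $V\le1/2$ and $1/(2A^2)\le\bar x_k^2\le A^2$. The statistic

$$W=\sum_{i\notin I}\frac{x_i-\bar x_k}{\sqrt n}\,\xi_i=(1-V)Z-\bar x_kZ_0-\langle\tilde a,r\rangle\tag{6.1}$$

is determined at time $n-k$.

**The two laws.** Let $\pi(w)=\min\{(|w|-K_0)^+,1\}$ and

$$\delta=\delta_0\min\{k^{-1/2},(kv_k)^{-1}\}=\delta_0\gamma_k/k.$$

We will choose constants $K_0$ and $q,q'$, and then a small $\delta_0$. From the outset we require $\delta_0\le1/(4A^2)$ and $(1+2\delta_0)^{-1}\ge\underline\sigma^2$.

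Under $P$, the variance is $1$ before $I$. Throughout $I$ it is

- $(1+\delta)^{-1}$, with conditional probability $q\pi(W)$;
- $(1+2\delta)^{-1}$, with probability $q'$;
- $1$ otherwise.

Making this choice with an independent uniform variable exhibits $P$ as a mixture of laws from $\mathcal L$.

Put $\Pi(y)=E_0\pi(y-\bar x_kZ_0)$. Define $P'$ in the same way as $P$, with the constant $\Pi(z)$ in place of $\pi(W)$. Coverage and expected-length guarantees over $\mathcal L$ hold under both mixtures.

**Lemma 6.2** (Loss of coverage). *There are $K_0,c_1,C_1>0$, depending only on $A$ and $\alpha$, such that*

$$P(|Z|\le z)\le1-\alpha-(c_1q-C_1q')s\delta.$$

*Proof.* Put $X=\sum_{i\notin I}a_i\xi_i$ and

$$\psi_t(y)=E_0[\pi(W)\phi_t(y-X)],\qquad H(t)=\int_{-z}^z\psi_t(y)\,dy.$$

Let $H_1$ be the same function with $\pi\equiv1$. Then

$$P(|Z|\le z)-(1-\alpha)=q\Big[H\Big(\frac s{1+\delta}\Big)-H(s)\Big]+q'\Big[H_1\Big(\frac s{1+2\delta}\Big)-H_1(s)\Big].$$

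The second bracket is at most $C_1s\delta$, because $H_1(t)=2\Phi(z/\sqrt{1-s+t})-1$.

The function $\psi_t$ is even and solves the heat equation, so $H'(t)=\psi_t'(z)$. It remains to bound this below for $s/(1+\delta)\le t\le s$. Put $\nu=1-s+t\in[(1+\delta)^{-1},1]$. By (6.1),

$$\operatorname{Cov}(W,X)=1-V,\qquad \operatorname{Var}W=1-V+\bar x_k^2.$$

Gaussian conditioning therefore gives

$$\psi_t(y)=\phi_\nu(y)\,h\Big(\frac{1-V}\nu\,y\Big),\qquad h(u)=\int_{K_0}^\infty\pi(w)\big[\phi_\zeta(w-u)+\phi_\zeta(w+u)\big]dw,$$

where

$$\zeta=\bar x_k^2+1-V-\frac{(1-V)^2}\nu\in\Big[\frac1{4A^2},A^2+1\Big],\qquad \frac{1-V}\nu\in\Big[\frac12,2\Big].$$

The logarithmic derivative in $u$ of the bracket defining $h$ is $(w\tanh(uw/\zeta)-u)/\zeta$. Hence $h'(u)/h(u)\to\infty$ as $K_0\to\infty$, uniformly over $u\in[z/2,2z]$ and the allowed $\zeta$.

Fix $K_0$ so large that $\psi_t'(z)\ge\psi_t(z)$. For this $K_0$, compactness of the parameter ranges gives $\psi_t(z)\ge c$. Thus $H'(t)\ge c$, which proves the lemma. ∎

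We next show that using the residuals recovers little of this loss. For $j=1,2$, let

$$L_j(\xi)=(1+j\delta)^{k/2}\exp(-j\delta|\xi_I|^2/2),\qquad \Lambda_j=E_0[L_j\mid r].$$

The densities of $P$ and $P'$ with respect to $P_0$ are

$$L=1+q\pi(W)(L_1-1)+q'(L_2-1),\qquad L'=1+q\Pi(z)(L_1-1)+q'(L_2-1).$$

Define

$$F(y,r)=\phi(y)E_0[L\mid Z=y,r]-\phi(z)E_0[L'\mid r],$$

$$\mathcal R=E_0\Big[\int_{|y|>z}F^+dy+\int_{|y|\le z}F^-dy\Big].$$

**Lemma 6.3** (Gain from the residuals). *There is $C_0=C_0(\alpha)$ such that, if $q'=2C_0^2q^2$ and $q$ is small enough, then*

$$\mathcal R\le C\delta^2k(V+1/n),$$

*where $C$ does not depend on $\delta_0$.*

*Proof.* All norms are taken under $P_0$.

*Step 1: a comparison function with the correct sign.* Put $\psi=\phi\Pi$ and

$$F_0(y,r)=(\phi(y)-\phi(z))(1-q'+q'\Lambda_2)+q(\psi(y)-\psi(z))(\Lambda_1-1).$$

Let $\omega(y)=\min\{\big||y|-z\big|,1\}$. We have $|\phi(y)-\phi(z)|\ge c\,\omega(y)$. Also, $\psi$ is even, bounded by $1$ and $1$-Lipschitz. Hence, for some $C_0$,

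$$|\psi(y)-\psi(z)|\le C_0|\phi(y)-\phi(z)|.$$

Since $k\delta^2\le1$, we have $L_1^2\le e^{k\delta^2/2}L_2\le2L_2$. Jensen's inequality gives $\Lambda_1^2\le2\Lambda_2$, and so

$$C_0q|\Lambda_1-1|\le C_0q+\tfrac14+C_0^2q^2\Lambda_1^2\le C_0q+\tfrac14+q'\Lambda_2.$$

If $C_0q+q'\le1/4$, it follows that for every $r$,

$$\operatorname{sign}(z-|y|)\,F_0(y,r)\ge\tfrac12|\phi(y)-\phi(z)|\ge c\,\omega(y).\tag{6.2}$$

*Step 2: the error in the comparison.* The vectors supported on $I$ and orthogonal to $a$ and $\mathbf e$ form a subspace of dimension at least $k-2$. Let $Q$ be the squared norm of the projection of $r$ onto it. Then $Q$ is chi-squared with that dimension. For every $h\in\operatorname{span}(a,\mathbf e)$,

$$L_j(r+h)\le L_j^*:=(1+j\delta)^{k/2}e^{-j\delta Q/2}.$$

Because $k\delta^2\le1$,

$$E_0(L_j^*)^p\le(1+j\delta)^{pk/2}(1+pj\delta)^{-(k-2)/2}\le C_p.$$

For $h,h'$ in this span,

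$$|L_j(r+h)-L_j(r+h')|\le\delta L_j^*\,\big|\langle(h-h')_I,\,2r+h+h'\rangle\big|,$$

and regularity gives $|(h-h')_I|\le C\sqrt{k/n}\,|h-h'|$. Take $h=ya+Z_0\mathbf e$ and average over an independent standard normal $h'$ in the span. Hölder's inequality yields

$$\|L_j(r+ya+Z_0\mathbf e)-\Lambda_j\|_4\le C\delta\sqrt{k/n}\,(1+y^2).\tag{6.3}$$

Next, $\log L_1=\frac\delta2(k-|\xi_I|^2)+O(k\delta^2)$ and $|L_1-1|\le|\log L_1|(1+L_1)$. Hence

$$\|\Lambda_1-1\|_8\le\|L_1-1\|_8\le C\delta\sqrt k.\tag{6.4}$$

The quantity $(F-F_0)/\phi(y)$ is the conditional expectation, given $Z=y$ and $r$, of

$$q\pi(W)(L_1-\Lambda_1)+q'(L_2-\Lambda_2)+q\big[\pi(W)-\pi(y-\bar x_kZ_0)\big](\Lambda_1-1).$$

By (6.1), the square bracket is at most $V|y|+|\langle\tilde a,r\rangle|$ in absolute value. Moreover, $\|\langle\tilde a,r\rangle\|_8\le C\sqrt V$. Together with (6.3) and (6.4), this gives

$$\|F(y,\cdot)-F_0(y,\cdot)\|_4\le C\vartheta\,\phi(y)(1+y^2),\qquad \vartheta^2=\delta^2k(V+1/n)\le1.\tag{6.5}$$

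*Step 3: integration.* By (6.2),

$$\mathcal R\le\int E_0\big(|F-F_0|-c\,\omega(y)\big)^+dy.$$

On $\{\omega\le\vartheta\}$, (6.5) bounds the integral by $C\vartheta^2$. On the complement, use $(u-b)^+\le u^4/b^3$ for $u\ge0$ and $b>0$. That part is at most

$$C\vartheta^4\int_{\omega>\vartheta}\frac{\phi(y)^4(1+y^2)^4}{\omega(y)^3}\,dy\le C\vartheta^2.\qquad∎$$

*Proof of Theorem 3.2.* Take $q'=2C_0^2q^2$. Fix $q$ so small that Lemma 6.3 applies and $c_1q-C_1q'>0$. Consider a set valid over $\mathcal L$, with worst-case expected length $\ell<\infty$ on the $\theta$ scale. Lemma 6.1 gives

$$1-\alpha-\phi(z)\ell\le E_0\int\chi F\,dy\le E_0\int F^+dy=P(|Z|\le z)-2z\phi(z)+\mathcal R.$$

By Lemmas 6.2 and 6.3,

$$\phi(z)(\ell-2z)\ge\frac{\delta k}n\big(c-C\delta(kv_k+1)\big).$$

We have $\delta(kv_k+1)\le2\delta_0$ and $\delta k=\delta_0\gamma_k$. For small $\delta_0$, it follows that $\ell-2z\ge c\gamma_k/n$. Proposition 3.1 now gives $\operatorname{def}_n\ge c\gamma_k$. ∎

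### 6.3 Proofs in Section 3.3

Fix $\sigma\in\mathcal L^*$. All estimates are uniform in $\sigma$, and $n$ is large. By (3.1),

$$n^{-2/3+\eta}\le\tau\le Cn^{-1/2}.$$

We say that an event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$.

The weights and the $g_j$ depend only on block residuals, so they do not depend on $(\mu,\theta)$. The weights used on $I_j$ are $\mathcal F_{n_{j-1}}$-measurable. We add $N_j$ to the filtration at time $n_j$ for $j\le J$.

**Lemma 6.4** (Stability of the weights). *For large $K=K(A)$ and large $n$, we have $\lambda\in[1/2,2]$ and $|c_i-a_i|\le1/(2A\sqrt n)$ at every step. In particular,*

$$|c_i|\le2A/\sqrt n,\qquad \sum_{i>n_j}c_i^2\asymp k_j/n\quad(j\le J),\qquad B\ge1/2.$$

*Proof.* The displayed bounds follow from the first assertion and regularity. We prove that assertion by induction over the steps.

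While it holds, (3.2) shows that a tilt changes $\lambda$ by at most $2K^{-1}(m/k_j)^{1/4}$. It changes each weight by at most $2A/\sqrt n$ times this amount. A shrink multiplies by $1-O(k_j^{-1/4})$. Since the $k_j$ are distinct powers of two, the total change in $\lambda$ or in any $\sqrt n\,c_i$ is at most $C_A(K^{-1}+n^{-1/16})$. This closes the induction. ∎

Define

$$D_j=\sum_{i\in I_j}c_i^2(1-\xi_i^2),\qquad M_j=\sum_{i\in I_j}c_i^2(1-\epsilon_i^2)+\hat D_j-D_j.$$

Since $\sigma_i\le1$, we have $M_j\le\hat D_j$. Also define

$$X_i=\sum_{l\le i}c_l\xi_l+\sum_{j\le J:\,n_j\le i}\sqrt{g_j}\,N_j,\qquad R_i=1+\tau-\sum_{l\le i}c_l^2\xi_l^2-\sum_{j\le J:\,n_j\le i}g_j.$$

The natural size of $R_i$ is $\rho_i=(n-i)/n+\tau$. Note that $\rho_{n_j}\asymp\rho_{n_{j-1}}$ for all $j\le J+1$. We collect the fluctuations of block $j$ in

$$G_j=1+n|\hat D_j-D_j|+\frac{n|M_j|+\sqrt n\,|X_{n_j}-X_{n_{j-1}}|+\big|\sum_{i\in I_j}\xi_i\big|}{\sqrt{k_{j-1}}}.$$

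**Lemma 6.5** (The variance budget). *For every $p$, we have $E[G_j^p\mid\mathcal F_{n_{j-1}}]\le C_p$. Moreover, w.o.p.,*

$$c\rho_i\le R_i\le C\rho_i\quad(0\le i\le n),\qquad |R_n-g_{J+1}|\le n^{-1+\eta}.\tag{6.6}$$

*Proof.* Condition on $\mathcal F_{n_{j-1}}$. For any vector $h$ known at that time, successive conditioning gives

$$E\Big[\exp\Big(\sum_{i\in I_j}h_i\xi_i\Big)\Bigm|\mathcal F_{n_{j-1}}\Big]\le e^{|h|^2/2}.$$

So the conditional $L^p$ norm of this sum is at most $C_p|h|$.

Let $(f_l)$ be an orthonormal basis, of at most two vectors, for the regression space on $I_j$. Expanding the squared residuals gives

$$|\hat D_j-D_j|\le\sum_l\Big(2|\langle f_l,\xi\rangle|\,\Big|\sum_{i\in I_j}c_i^2f_{l,i}\xi_i\Big|+\max_{i\in I_j}c_i^2\,\langle f_l,\xi\rangle^2\Big).$$

This has conditional $L^p$ norm $O(1/n)$. The sum $\sum_{I_j}c_i^2(1-\epsilon_i^2)$ has conditionally independent centred terms, and its norm is $O(\sqrt{k_{j-1}}/n)$. Finally, $g_j\le\sum_{I_j}c_i^2\le Ck_{j-1}/n$ for $j\le J$. These estimates prove the moment bound. In particular, $\max_jG_j$ is w.o.p. smaller than any fixed positive power of $n$.

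For $j\le J$ we have $(t_j-\hat D_j)^+\le|M_j|\le2G_j\sqrt{k_j}/n$. Thus, w.o.p., the cap in the definition of $s_j$ is never reached, and

$$t_j-s_j+g_j=\hat D_j.$$

Let $S_j$ be the sum of squares of the remaining weights just after update $j$, with $S_0=1$. The tilt adds $t_j$ to this sum and the shrink subtracts $s_j$. By induction, w.o.p.,

$$R_{n_j}=S_j+\tau+\sum_{l\le j}(D_l-\hat D_l)\qquad(j\le J).$$

On the last block, $M_{J+1}\le\hat D_{J+1}\le Cn^{-3/4}$. Hence $|\hat D_{J+1}|\le\tau/4$ w.o.p., and then

$$R_n=g_{J+1}+\sum_{l\le J+1}(D_l-\hat D_l).$$

All these error sums are w.o.p. at most $n^{-1+\eta}=o(\tau)$ in absolute value. This proves (6.6) at the ends of the blocks. Monotonicity of $R_i$ gives it in between. ∎

Let $\tilde R_i$ be $R_i$ clipped to the range in (6.6), so that $\tilde R_0=1+\tau$. Put

$$T=X_n+\sqrt{\tilde R_n}\,N_{J+1},\qquad u_i(y)=\Phi\bigg(\frac{y-X_i}{\sqrt{\tilde R_i}}\bigg),\qquad U_i(y)=\frac1{1+(y-X_i)^2/\rho_i}.$$

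**Lemma 6.6** (Normal approximation). *For all $i$, all $y$ and all events $\mathcal E\in\mathcal F_i$,*

$$\big|P(\mathcal E,\,T\le y)-E[\mathbf 1_{\mathcal E}u_i(y)]\big|\le C\tau n^{-\eta},\qquad EU_i(y)\le C\sqrt{\rho_i}.$$

*Proof.* Let

$$\Delta=\sup_y\sum_{i=1}^nE\Big|E\big[u_i(y)-u_{i-1}(y)\bigm|\mathcal F_{i-1}\big]\Big|\le n.$$

Since $P(T\le y\mid\mathcal F_n)=u_n(y)$, telescoping bounds the first expression in the lemma by $\Delta$. It also gives $|Eu_i(y)-\Phi(y/\sqrt{1+\tau})|\le\Delta$.

If $|X_i-y|\le\sqrt{\rho_i}$, then $u_i(y+2\sqrt{\rho_i})-u_i(y-2\sqrt{\rho_i})\ge c$. Thus $X_i$ falls in any given interval of length $2\sqrt{\rho_i}$ with probability at most $C(\sqrt{\rho_i}+\Delta)$. Summing over a partition into such intervals,

$$EU_i(y)\le C(\sqrt{\rho_i}+\Delta).\tag{6.7}$$

For a single step, consider $f_w(h)=\Phi((w-h)/\sqrt{1-h^2})$. Direct differentiation gives $f_w''(0)=0$, and $|f_w^{(4)}(h)|\le C/(1+w^2)$ for $|h|\le1/2$. Therefore

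$$\Big|\frac{f_w(h)+f_w(-h)}2-\Phi(w)\Big|\le\frac{Ch^4}{1+w^2}\qquad(|h|\le1/2).\tag{6.8}$$

Take $w=(y-X_{i-1})/\tilde R_{i-1}^{1/2}$ and $h=c_i\xi_i/\tilde R_{i-1}^{1/2}$. On $\{|\epsilon_i|\le\log n\}$ we have $|h|\le1/2$. On this event, if neither $R_{i-1}$ nor $R_i$ is clipped, then $u_i(y)=f_w(h)$ at an ordinary step. At $i=n_j$ with $j\le J$, the same identity holds after averaging over $N_j$, by Gaussian convolution.

Given $\mathcal F_{i-1}$, the variable $h$ is symmetric, and the truncation of $\epsilon_i$ preserves this symmetry. The excluded events have negligible probability, and $0\le u_i\le1$. Hence (6.7) and (6.8) give

$$\Delta\le C\sum_{i=0}^{n-1}\frac{\sqrt{\rho_i}+\Delta}{n^2\rho_i^2}+O(n^{-2})\le\frac C{n\sqrt\tau}+\frac{C\Delta}{n\tau}.$$

Since $n\tau\to\infty$, we get $\Delta\le C/(n\sqrt\tau)\le C\tau n^{-\eta}$. Substitution in (6.7) finishes the proof. ∎

Shrinking makes $\sum c_i$ slightly different from zero, so the intercept error enters $\tilde\theta$. We must show that this error stays small even when $T$ is near a critical value. Put $w_j=\min\{k_j/m,m/k_j\}^{1/4}$ for $j\le J$, and $w_{J+1}=0$. Define

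$$\omega_j=w_j^{1/8}+(k_{j-1}/n)^{1/4},\qquad G=\max\{1,\max_j\omega_jG_j\}.$$

Every fixed positive power of $w_j$ or $\omega_j$ has a bounded sum over $j$.

**Lemma 6.7** (Errors near a critical value). *For each constant $C_2$ there is $C$ such that, for all $y\ge0$,*

$$P\big(|T|>y-C_2\tau G^5\big)\le2\Phi(-y)+C\tau.$$

*Proof.* Since $|X_{n_j}-X_{n_{j-1}}|\le G_j\sqrt{\rho_{n_{j-1}}}$, for every real $y$ we have

$$u_{n_j}'(y)\le C\rho_{n_j}^{-1/2}U_{n_j}(y)\le C\rho_{n_{j-1}}^{-1/2}\,G_j^2\,U_{n_{j-1}}(y).$$

Condition on $\mathcal F_{n_{j-1}}$ and use Lemmas 6.5 and 6.6. For $t>0$, this gives $E[\mathbf 1_{\{G_j>t\}}u_{n_j}'(y)]\le Ct^{-6}$. Integrating in $y$ and using Lemma 6.6 again,

$$P(G_j>t,\ |T-y|\le h)\le Cht^{-6}+C\tau n^{-\eta}.\tag{6.9}$$

Lemma 6.6 with $i=0$ also gives $\sup_y|P(T\le y)-\Phi(y)|\le C\tau$.

Now split according to $t<G\le2t$, where $t$ runs over the powers of two in $[1,n]$. On such an event, $G_j>t/\omega_j$ for some $j$. By (6.9),

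$$P(|T-y|\le C_2\tau G^5)\le C\tau+P(G>n)+C\sum_t\sum_j\big(\tau t^{-1}\omega_j^6+\tau n^{-\eta}\big)\le C\tau.$$

Here we used that the double sum has $O(\log^2n)$ terms. Apply this bound at $y$ and at $-y$, and add $P(|T|>y)$. ∎

*Proof of Theorem 3.4.* We first claim that, for $j\le J$,

$$s_j\le(|M_j|-b_j)^+\le C\tau w_jG_j^4.\tag{6.10}$$

The first inequality follows from $M_j\le\hat D_j$. For the second, recall that $|M_j|\le2G_j\sqrt{k_j}/n$ and $\tau=\sqrt m/n$. These suffice when $k_j<m$. When $k_j\ge m$, use also $(|M_j|-b_j)^+\le|M_j|^4/b_j^3$.

By Lemma 6.4, the $j$th shrink changes each of $\langle c,a\rangle$ and $\langle c,\mathbf e\rangle$ by at most $Cs_j$. A tilt does not change $\langle c,\mathbf e\rangle$. Consequently,

$$|\langle c,\mathbf e\rangle|\le C\sum_js_j\le C\tau G^4,\qquad |Z_0|\le\sum_j\sqrt{k_{j-1}/n}\,G_j\le CG.\tag{6.11}$$

*Coverage.* By the definition of $\tilde\theta$,

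$$B(\tilde\theta-\theta)=T-\langle c,\mathbf e\rangle Z_0+\Big(\sqrt{g_{J+1}}-\sqrt{\tilde R_n}\Big)N_{J+1}.\tag{6.12}$$

By (6.6), the last term is w.o.p. at most $Cn^{-1+\eta}\tau^{-1/2}\log n\le\tau$ in absolute value. Thus $|B(\tilde\theta-\theta)-T|\le C\tau G^5$ w.o.p. Lemma 6.7 gives

$$P(B|\tilde\theta-\theta|>y)\le2\Phi(-y)+C\tau.$$

The right side is at most $\alpha$ when $y$ exceeds $z$ by a sufficiently large constant multiple of $\tau$.

*Expected length.* Suppose $k_j\ge m$, and let $\lambda_j$ be the slope just before the $j$th tilt. It is $\mathcal F_{n_{j-1}}$-measurable. The tilt changes $\langle c,a\rangle$ by

$$V_j\Big(\sqrt{\lambda_j^2+t_j/V_j}-\lambda_j\Big).$$

This expression is increasing in $t_j$, and $t_j$ is at least $M_j$ clipped to $[-b_j,b_j]$. Since $\sqrt{1+u}\ge1+u/2-u^2/2$ for $u\ge-1$, the change is at least

$$\frac{M_j}{2\lambda_j}-(|M_j|-b_j)^+-\frac{4M_j^2}{V_j}.$$

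Adding the shrinks and using (6.10), we obtain $B\ge1+\Upsilon$, where

$$\Upsilon=\sum_{j\le J:\,k_j\ge m}\Big(\frac{M_j}{2\lambda_j}-\frac{4M_j^2}{V_j}\Big)-C\tau\sum_jw_jG_j^4.$$

Lemma 6.5 gives $|E[M_j\mid\mathcal F_{n_{j-1}}]|\le C/n$. Together with (3.2), it also gives

$$\|M_j^2/V_j\|_2\le\frac C{nv_{k_j}}=\frac{C\gamma_{k_j}}n\qquad(k_j\ge m).$$

Therefore

$$E\Upsilon\ge-C\Big(\frac{\log n+\overline\Gamma_n}n+\tau\Big)\ge-C\tau,\qquad \|\Upsilon\|_2\le C(n^{-1/2}+\tau)\le Cn^{-1/2}.$$

Since $B\ge\max\{1+\Upsilon,1/2\}$, we have $1/B\le1-\Upsilon+2\Upsilon^2$. Hence $E[1/B]\le1+C\tau$, which proves the length bound. Taking $d=\overline\Gamma_n+n^{1/3+\eta}$ and using Proposition 3.1 gives the bound on $\operatorname{def}_n$.

*Fixed width.* If $d=5\sqrt n$, then $m>n$ and there are no tilts. By (6.11), $B\ge1-C\tau G^4$. So for $0\le y\le z+1$, the event $|\tilde\theta-\theta|>y$ implies $|T|>y-C\tau G^5$, apart from an event of negligible probability. Lemma 6.7 gives the required coverage as before. ∎
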